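# The Limits of High-Level Parameters in Pricing Vertical Equity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome constraints reserve a minimum percentage of total utility for each of $n$ groups. Breugem and Van Wassenhove (2022) bound the resulting loss using a few high-level parameters. We determine, up to logarithmic factors, how accurate any such bound can be in their health-delivery model, for each fixed level of diminishing returns $\theta\in(0,1)$. Suppose that an instance is summarized, before the percentages are chosen, by its maximum achievable utilities and $s$ further bits, with $s$ at least of order $n\log n$. The best factor within which the retained fraction of utility can then be estimated, for all instances and percentages, is $\max\{1,n^{(1+\theta)/2}/s^{\theta}\}$ up to powers of $\log n$. In particular, the critical summary size for constant-factor estimates is $n^{(1+\theta)/(2\theta)}$. We also give an explicit bound, calibrated with the proportionally fair allocation, that is accurate within a factor $1+2n^{(1-\theta)/2}$. No bound using the same parameters is more accurate by more than a constant factor.

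**Keywords:** vertical equity • price of fairness • outcome constraints • diminishing returns • lower bounds

## 1. Introduction

Donors often require that given percentages of an organization's services reach given groups. Such targets reduce total output, and both parties would like to know by how much before agreeing on them. A detailed model of operations can answer this question. Negotiations, however, tend to rest on a short description of operations, which must serve for whatever targets are proposed.

Breugem and Van Wassenhove (2022), hereafter BVW, provide such a description. They bound the price of outcome constraints using the players' maximum achievable utilities, and they sharpen the bound by calibrating it with the efficient allocation. In their experiments with a site-visit model, the bound is sometimes close and sometimes very conservative, depending in part on the level of diminishing returns $\theta$. They recommend incorporating further information. This raises two questions: which information should be added, and how much is needed?

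We answer both for the site-visit model of BVW, in which a site may serve several of the $n$ groups. We measure accuracy by the worst-case factor between the true and the estimated fraction of utility retained. The answer is governed by

$$\kappa(n,s)=\frac{n^{(1+\theta)/2}}{(n+s)^{\theta}},\tag{1}$$

where $s$ is the number of bits added to the maximum achievable utilities.

Our first contribution is a lower bound. For fixed $\theta\in(0,1)$, no $s$ bits chosen before the percentages give an accuracy of smaller order than $\kappa(n,s)$. We construct two instances that agree on these bits and on all parameters used by BVW. The same targets are almost free in one instance and, when $\kappa(n,s)$ is large, remove almost all utility in the other.

Our second contribution is to show that this lower bound is essentially attained. An explicit formula with $2n+1$ parameters matches it up to a constant when $s=O(n)$. For $s$ at least of order $n\log n$, a smaller instance of the same model matches it up to logarithmic factors.

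Section 2 discusses related work, and Section 3 defines the problem. Section 4 presents the results, Section 5 relates them to the applications of BVW, and Section 6 concludes.

## 2. Related Work

Worst-case bounds on the price of fairness over convex utility sets go back to Bertsimas et al. (2011, 2012), whose approach BVW extend to outcome constraints. Later work makes such bounds exact. Cao et al. (2023) do so for proportional and max-min fairness with unequal maximum achievable utilities. Celine et al. (2026) do so for cake cutting with entitlements, where weighted equitability corresponds to percentages that sum to one. These papers fix the parameters and find the largest price consistent with them. We ask how closely the best choice of parameters determines the actual price.

Our question belongs to the literature on sketching. Without diminishing returns, the answer is known in essence. Ellipsoids give $\sqrt n$-approximations (Goemans et al. 2009), and polynomial-size sketches of maxima of additive functions cannot improve on the exponent $1/2$ (Badanidiyuru et al. 2012). We do not claim this exponent as new.

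With diminishing returns, the problem amounts to sketching $\|V\gamma\|_q$, with $q=1/\theta$, for a nonnegative matrix $V$ with $n$ columns and all nonnegative $\gamma$. The closest results allow arbitrary signs. Row sampling achieves accuracy $1+\varepsilon$ with about $n^{\max\{1,q/2\}}$ rows, and hence $n^{\max\{2,q/2+1\}}$ coefficients (Bourgain et al. 1989, Cohen and Peng 2015). Li et al. (2021) prove corresponding lower bounds for the signed problem, and Woodruff and Yasuda (2022) study larger approximation factors. We show that the exponent for constant-factor accuracy in the nonnegative problem is $(q+1)/2$, which is smaller by at least $1/2$ for every $q>1$. To our knowledge, neither this exponent nor the trade-off (1) was known.

Our upper bounds borrow several ideas. Changing density before sampling is standard in row sampling; here the density comes from proportional fairness. Separating large from small contributions at scale $\sqrt n$ is familiar from valuation sketches (see Cohavi and Dobzinski 2017). The sampling argument adapts Maurey's empirical method (Pisier 1981), in the manner of the margin bounds of Schapire et al. (1998).

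## 3. Problem Formulation and Definitions

Throughout, $n\ge4$. For a nonnegative vector $x$, we write $|x|=\sum_i x_i$. The indicator vector of a set $Q$ is $1_Q$. The letters $c$ and $C$ denote positive constants that depend only on $\theta$ and may change between occurrences.

### 3.1. Outcome Constraints

**Assumption 1.** *The utility set $U\subseteq\mathbb R^n_+$ is compact, convex, and monotonic (if $u\in U$ and $0\le v\le u$, then $v\in U$). Each maximum achievable utility $\bar u_i=\max_{u\in U}u_i$ is positive.*

A priority vector is a vector $\omega\ge0$ with $\sigma=|\omega|\le1$. Following BVW, let

$$\mathrm{SYSTEM}(U)=\max_{u\in U}|u|,\qquad \mathrm{FAIR}(U,\omega)=\max\{|u| : u\in U,\ u\ge|u|\,\omega\}.$$

The price of fairness is $\mathrm{POF}(U,\omega)=1-\mathrm{FAIR}(U,\omega)/\mathrm{SYSTEM}(U)$. An allocation attaining $\mathrm{SYSTEM}(U)$ is efficient.

The proportionally fair allocation $u^\circ$ is the unique maximizer of $\prod_i u_i$ over $U$. Its optimality condition is

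$$\sum_{i}u_i/u_i^\circ\le n\qquad\text{for all }u\in U.\tag{2}$$

### 3.2. The Health-Delivery Model

Fix $\theta\in[0,1)$. A *$\theta$-instance* consists of finitely many sites $j$, each with a vector $v^j\in\mathbb R^n_+$ of client volumes. Its utility set is

$$U=\Big\{u\ge0 : u\le\sum_j v^jx_j^{1-\theta}\text{ for some }x\ge0\text{ with }|x|\le1\Big\}.$$

This is model (6) of BVW, with visit costs absorbed into the volumes. We assume that every group is served somewhere, so Assumption 1 holds, and we denote an instance by its utility set.

Put $p=1/(1-\theta)$ and $q=1/\theta$. By Hölder's inequality, for $\gamma\ge0$,

$$h_U(\gamma):=\max_{u\in U}\gamma\cdot u=\Big(\sum_j(v^j\cdot\gamma)^q\Big)^{1/q},\tag{3}$$

where the right side is a maximum over $j$ if $\theta=0$. For compact, convex, monotonic sets, $U\subseteq KU'$ holds exactly when $h_U\le Kh_{U'}$ on $\mathbb R^n_+$.

### 3.3. Summaries

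An *$s$-bit summary* is any map from $\theta$-instances with $n$ players to $\{0,1\}^s$. It has *accuracy* $K$ if there is an estimate $E$, depending only on the summary, $\bar u$, and $\omega$, such that

$$E\le1-\mathrm{POF}(U,\omega)\le KE\qquad\text{for all }U\text{ and }\omega.$$

Thus $1-E$ is a valid bound on the price, and it understates the retained fraction by a factor of at most $K$. Let $\mathrm{ACC}_\theta(n,s)$ be the infimum of the achievable accuracies.

We place no limit on computation. Counting bits excludes artificial parameters that encode an entire instance in one real number.

## 4. The Accuracy of High-Level Parameters

We first state the lower bound and then the two results that match it. Proofs are in the appendix.

### 4.1. Lower Bound for Arbitrary Summaries

Calibration with the efficient allocation can leave an uncertainty of order $n$. Take $\theta=0$, $n$ even, and equal percentages $1/n$. Give each player a private site of volume one, and add a site $1_D$ with $|D|=n/2$. The price is at least $1-4/n$. Adding the site $(1-\delta)1_{D^c}$ lowers the price to at most $\delta$, yet it changes neither $\bar u$ nor the efficient allocation.

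One extra parameter would separate these two instances. The next theorem applies however the extra parameters are chosen.

**Theorem 1.** *Let $\theta\in[0,1)$, $\delta\in(0,1)$, and $r=\min\{1/\theta,\ln(n+s)\}$. For every $s$-bit summary, there are $\theta$-instances $U,U'$ and a priority vector $\omega$ with $\sigma=1$ such that the following hold.*

1. *The instances have the same summary, and all their maximum achievable utilities are equal. A single allocation is efficient and proportionally fair in both.*
2. *Their prices satisfy*
$$\mathrm{POF}(U,\omega)\le\delta,\qquad \mathrm{POF}(U',\omega)\ge1-\frac{1500\,r}{\delta\,\kappa(n,s)}.$$

The sites in the construction are built on sets of about $\sqrt n$ groups. The targets give extra weight to one such set, which has its own site in $U$ but is scattered over many sites in $U'$.

### 4.2. An Explicit Bound

The proportionally fair allocation is a better calibration point than the efficient one, because (2) restricts every feasible allocation relative to each player's own utility.

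**Theorem 2.** *Let $U$ be a $\theta$-instance, or any set satisfying Assumption 1, in which case put $\theta=0$. Define*

$$G(\omega)=\min_{t\ge0}\Bigg\{t+\bigg(\sum_i\Big(\frac{(\omega_i-tu_i^\circ)^+}{\bar u_i}\Big)^p\bigg)^{1/p}\Bigg\},\qquad E=\frac1{1-\sigma+\mathrm{SYSTEM}(U)\,G(\omega)}.$$

*Then, for every priority vector $\omega$,*

$$E\le1-\mathrm{POF}(U,\omega)\le\big(1+2n^{(1-\theta)/2}\big)E.$$

Evaluating $G$ is a one-dimensional convex problem. Taking $t=0$ and $p=1$, and replacing $\mathrm{SYSTEM}(U)$ by $\bar u_{\min}+(n-1)\bar u_{\max}$, recovers inequality (5) of BVW. The bound $1-E$ is therefore never weaker than that inequality.

By Theorem 1, the order $n^{(1-\theta)/2}$ is optimal for fixed $\theta>0$, even for rules that also use the efficient allocation and $O(n)$ further bits. For $\theta=0$, it is optimal up to a factor $O(\log n)$.

### 4.3. Matching Bound for Longer Summaries

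A longer summary can take the form of a smaller site-visit model.

**Theorem 3.** *Let $\theta\in(0,1)$ and $K\ge1$, and let $L$ be an integer with $1\le L\le\log_2n$. For every $\theta$-instance $U$, there is a $\theta$-instance $\hat U$ with $\hat U\subseteq U\subseteq CLK\,\hat U$ whose number of nonzero client volumes is at most*

$$C\Big(n+K^{-1/\theta}\,n^{\frac{1+\theta}{2\theta}+\frac1L}\ln n\Big).$$

The size does not depend on the number of original sites. Together with Theorem 1, this gives our main conclusion.

**Corollary 1.** *Fix $\theta\in(0,1)$.*

1. *If $s\ge Cn\ln n$, then*
$$c\max\{1,\kappa(n,s)\}\le\mathrm{ACC}_\theta(n,s)\le C\max\{1,\kappa(n,s)\}\ln^3n.$$
2. *As $n\to\infty$, any constant accuracy requires $\Omega(n^{(1+\theta)/(2\theta)})$ bits. For every $\eta>0$, some constant accuracy, depending on $\theta$ and $\eta$, is achievable with $O(n^{(1+\theta)/(2\theta)+\eta})$ bits.*

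When $\theta>1/3$, the exponent is below two. In that range, the accuracy in part 2 cannot be brought arbitrarily close to one.

**Proposition 1.** *For each $\theta\in(0,1)$, there is an $\varepsilon>0$ such that accuracy $1+\varepsilon$ requires at least $cn^2$ bits for all sufficiently large $n$ divisible by four.*

### 4.4. Managerial Summary

An organization that can report only one allocation has good reason to report the proportionally fair one, together with its maximum total output. For general utility sets, this reduces the worst-case uncertainty from order $n$ to order $\sqrt n$.

The value of further information depends on diminishing returns. Up to logarithmic factors, multiplying the length of a summary by $m$ improves its accuracy by $m^\theta$, until the accuracy is of constant order. Additional parameters therefore help considerably when demand saturates quickly, and very little when returns are nearly linear.

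## 5. Applications in Health Delivery and Vaccine Allocation

Table 1 evaluates the results at the levels of diminishing returns used by BVW.

**Table 1.** Worst-Case Orders of Magnitude

| Diminishing returns | Accuracy of Theorem 2 | Bits for constant accuracy | Size from row sampling |
|---|---|---|---|
| None ($\theta=0$) | $n^{1/2}$ | Superpolynomial | Not applicable |
| Low ($\theta=0.25$) | $n^{3/8}$ | $n^{5/2}$ | $n^3$ |
| High ($\theta=0.75$) | $n^{1/8}$ | $n^{7/6}$ | $n^2$ |

*Note.* Logarithmic factors and the factor $n^\eta$ are omitted.

The difficulty comes from sites that serve several groups. If every site serves one group, (3) shows that $U=\{u\ge0:\sum_i(u_i/\bar u_i)^p\le1\}$. Theorem 2 is then exact for $\sigma=1$, as the choice $t=0$ shows.

The vaccine instances of BVW are of this kind. With three prioritized age groups, Theorem 2 returns the true prices of 49.4% for $\theta=0$ and 33.7% for $\theta=0.25$. Their bound, which uses neither $\theta$ nor $\mathrm{SYSTEM}(U)$, is 75.0%.

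## 6. Conclusion

We determined, up to logarithmic factors, how far the bounds of BVW can be improved by adding parameters in their health-delivery model. The lower bound concerns the worst case and a large number of groups, and we have not optimized its constants. It does not question the usefulness of simple bounds for two or three groups.

Two problems remain open. The first is to close the logarithmic gap in Corollary 1. The second is to find the summary size needed for accuracy $1+\varepsilon$ when $\theta<1/2$.

## Appendix. Mathematical Proofs

### A.1. Proof of Theorem 1

**The instances.** Let $k=\lfloor\sqrt n\rfloor$, $\Delta=\lfloor2s/k^2\rfloor+1$, and $N=\Delta k$. Since $k\ge2$ and $n/2\le k^2\le n$, we have

$$N\le 2(n+s)/k\le n+s,\qquad N^\theta/k\le4/\kappa(n,s).\tag{A.1}$$

Arrange $k^2$ players in a square grid. A *transversal* is a set containing one player from each column. An instance is specified by $\Delta$ ordered partitions of the grid into $k$ transversals. Each of the resulting $N$ transversals is a site, with volume one for its members and zero for the other grid players. Each player outside the grid has volume $k^{-\theta}$ at every site.

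By (3), all maximum achievable utilities equal $\Delta^\theta$. All sites have the same total volume, so the schedule $x_j=1/N$ is efficient. It gives $\Delta N^{\theta-1}$ to each grid player and $\Delta^\theta$ to each other player. This allocation $u^\star$ is the same in all instances. It maximizes the total utility of the grid, divides that total equally, and gives every other player her maximum. Hence it is also proportionally fair.

**Most transversals are scattered.** Put $\lambda=66r$, and note that $r>1$. Call a transversal $Q$ *scattered* in an instance if some $R\subseteq Q$ satisfies

$$|R|\ge k/2,\qquad \Psi(R):=\sum_{\text{sites }T}|R\cap T|^r\le\lambda^rN.$$

We claim that, in any instance, at most a fraction $4^{-k}$ of all transversals are not scattered.

Draw $Q$ uniformly, one column at a time, starting with $R=\emptyset$. Add the drawn player to $R$ if doing so increases $\Psi$ by at most $\lambda^r\Delta$, and reject her otherwise. Then $\Psi(R)\le\lambda^rN$ throughout.

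Condition on the earlier columns, and write $d_T=|R\cap T|$. Each site contains exactly one player of the next column. The expected increase from adding the drawn player is therefore

$$\frac1k\sum_T\big((d_T+1)^r-d_T^r\big)\le r\Delta\cdot\frac1N\sum_T(d_T+1)^{r-1}\le r\Delta(\lambda+1)^{r-1}.$$

The last step uses the power-mean inequality and $(N^{-1}\sum_T(d_T+1)^r)^{1/r}\le\lambda+1$, which follows from Minkowski's inequality.

By Markov's inequality, the conditional probability of rejection is at most

$$(r/\lambda)(1+1/\lambda)^{r-1}\le e^{1/66}/66<1/64.$$

A union bound over sets of columns shows that more than $k/2$ rejections occur with probability at most $2^k64^{-k/2}=4^{-k}$. This proves the claim.

**Two instances with the same summary.** Some value of the summary is taken by at least a fraction $2^{-s}$ of our instances. Fix an instance $U'$ with this value.

Generate a uniformly random instance one site at a time. Consider any of the first $\lceil k/2\rceil$ sites of a partition. Given all earlier sites, it is uniform on a set of at least $(k/2)^k$ transversals. By the claim, its conditional probability of not being scattered in $U'$ is at most $4^{-k}k^k/(k/2)^k=2^{-k}$.

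The probability that no site is scattered in $U'$ is thus at most $2^{-\Delta k^2/2}<2^{-s}$. Consequently, some instance $U$ has the same summary as $U'$ and has a site $Q$ that is scattered in $U'$. Let $R\subseteq Q$ be the corresponding subset.

**The priority vector.** Let $w=(1-\delta)u^\star+\delta1_Q$ and $\omega=w/|w|$. Since $1_Q\in U$, convexity gives $w\in U$. Hence $(1-\delta)|u^\star|\le|w|\le|u^\star|$, and $\mathrm{POF}(U,\omega)\le\delta$.

The vector $\mathrm{FAIR}(U',\omega)\,\omega$ lies in $U'$, and $\omega_i\ge\delta/|u^\star|$ on $R$. By (3) and $r\le q$,

$$\frac{\mathrm{FAIR}(U',\omega)}{|u^\star|}\cdot\frac{\delta k}2\le h_{U'}(1_R)\le\Psi(R)^{1/r}\le\lambda N^{1/r}\le e\lambda N^\theta.$$

The last inequality is immediate if $r=1/\theta$, and otherwise follows from $N\le n+s$. By (A.1), we obtain $1-\mathrm{POF}(U',\omega)\le528e\,r/(\delta\kappa(n,s))$. Finally, $528e<1500$. □

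### A.2. Proof of Theorem 2

Let $\alpha=n^{(1-\theta)/2}$ and $B=\{z\ge0:\sum_i(z_i/\bar u_i)^p\le1\}$. We first prove that

$$B\subseteq U,\qquad (u-\alpha u^\circ)^+\in\alpha B\quad\text{for all }u\in U.\tag{A.2}$$

**The case $\theta=0$.** The inclusion follows from Assumption 1. By (2), fewer than $\sqrt n$ coordinates satisfy $u_i>\sqrt n\,u_i^\circ$. Each of them is at most $\bar u_i$, which gives the second statement.

**The case $\theta>0$.** Discard empty sites and write $h=h_U$. The support function of $B$ is $D(\gamma)=(\sum_i(\gamma_i\bar u_i)^q)^{1/q}$. Because $t\mapsto t^q$ is superadditive on $\mathbb R_+$, (3) gives $D\le h$. Hence $B\subseteq U$.

Set $\gamma_i^\circ=1/(nu_i^\circ)$. By (2), $h(\gamma^\circ)=\gamma^\circ\cdot u^\circ=1$. Since $\gamma^\circ>0$, the equality case of Hölder's inequality gives $u^\circ=\sum_j(v^j\cdot\gamma^\circ)^{q-1}v^j$. Define

$$\nu_j=(v^j\cdot\gamma^\circ)^q,\qquad \phi^j_i=\frac{v^j_i\gamma_i^\circ}{v^j\cdot\gamma^\circ},\qquad y_i=\frac{\gamma_i}{\gamma_i^\circ}.$$

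Then $\nu$ is a probability distribution, and

$$|\phi^j|=1,\qquad\sum_j\nu_j\phi_i^j=\frac1n,\qquad h(\gamma)^q=\sum_j\nu_j(\phi^j\cdot y)^q,\qquad\frac{|y|}n=\gamma\cdot u^\circ.\tag{A.3}$$

Call the volume $v_i^j$ *major* if $\phi_i^j>n^{-1/2}$, and *minor* otherwise. Let $h_{\rm maj}$ and $h_{\rm min}$ be the expression (3) with only the major or only the minor volumes retained.

Each site has fewer than $\sqrt n$ major volumes, so Hölder's inequality gives $h_{\rm maj}^q\le n^{(q-1)/2}D^q$. The minor part of $\phi^j\cdot y$ is at most $|y|/\sqrt n$, and its $\nu$-average is at most $|y|/n$. Therefore

$$h_{\rm min}(\gamma)^q\le(|y|/\sqrt n)^{q-1}|y|/n=n^{(q-1)/2}(\gamma\cdot u^\circ)^q.$$

The triangle inequality now gives $h(\gamma)\le\alpha(\gamma\cdot u^\circ+D(\gamma))$. Thus $U\subseteq\alpha([0,u^\circ]+B)$, which proves (A.2).

**The price.** For $z\ge0$, let $\|z\|=\min\{t\ge0:z\in tU\}$. This function is monotone, positively homogeneous, and subadditive. From $\omega\le tu^\circ+(\omega-tu^\circ)^+$ and $B\subseteq U$, we get $\|\omega\|\le G(\omega)$. Choosing $t=\alpha\|\omega\|$ and using (A.2) gives $G(\omega)\le2\alpha\|\omega\|$.

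Let $u^\star$ be efficient and $S=|u^\star|$. As in BVW, consider $\omega+(1-\sigma)u^\star/S$. This vector sums to one and is at least $\omega$, so its multiples satisfy the outcome constraints. Its value under $\|\cdot\|$ is at most $G(\omega)+(1-\sigma)/S$. Hence $\mathrm{FAIR}(U,\omega)/S\ge E$.

Conversely, $F=\mathrm{FAIR}(U,\omega)$ satisfies $F\le S$ and $F\|\omega\|\le1$. It follows that

$$\frac{F}{SE}=(1-\sigma)\frac FS+F\,G(\omega)\le1+2\alpha.\qquad\square$$

### A.3. Proof of Theorem 3

We divide the volumes into layers and sample the sites of each layer separately. Write $\ell=\ln(4n)$.

**Lemma 1.** *Let $1<q<\infty$ and $b,\rho>0$. Let $\psi$ be a random vector with finitely many values, all in $[0,b]^n$ and with $|\psi|\le\rho$. For every integer $M\ge1$, there are values $\psi^1,\dots,\psi^M$ of $\psi$ such that, for all $x\ge0$, the quantities*

$$A=\mathbb E(\psi\cdot x)^q,\qquad \hat A=\frac1M\sum_{l=1}^M(\psi^l\cdot x)^q$$

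*satisfy $A\le C(\hat A+\xi)$ and $\hat A\le C(A+\xi)$, where*

$$\xi=\frac\ell M\min\Big\{b^q|x|^q,\ b\rho^{q-1}\sum_ix_i^q\Big\}.$$

**Proof.** *Step 1: a sample that preserves threshold events.* Draw $\psi^1,\dots,\psi^M$ independently, and put $\Lambda=q+1$. For $z\in\mathbb Z_+^n$, let $P_z$ and $\hat P_z$ be the probability and the sample frequency of the event $\psi\cdot z\ge\Lambda b$.

The binomial moment generating function gives $\mathbb Ee^{M\hat P_z}\le e^{2MP_z}$ and $\mathbb Ee^{-M\hat P_z}\le e^{-MP_z/2}$. By Markov's inequality, each of

$$\hat P_z\le2P_z+2\ell|z|/M,\qquad P_z\le2\hat P_z+2\ell|z|/M\tag{A.4}$$

fails with probability at most $(4n)^{-|z|}$. Both hold for $z=0$, and at most $n^d$ vectors have $|z|=d$. Since $2\sum_{d\ge1}4^{-d}<1$, we can fix a sample satisfying (A.4) for every $z$.

*Step 2: expressing powers through threshold events.* Fix $x\ne0$. Let $t$ range over the numbers $2^a\le b|x|$ with $a\in\mathbb Z$. Obtain $x^t$ from $x$ by setting to zero all coordinates below $t/(2\rho)$. Let $Z^t$ have independent Poisson coordinates with means $8\Lambda b\,x_i^t/t$. For a fixed value of $\psi$, put $f=\psi\cdot x$ and

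$$\Phi(\psi)=\sum_t t^q\Pr(\psi\cdot Z^t\ge\Lambda b).$$

We claim that

$$\tfrac12(f/2)^q\le\Phi(\psi)\le4(22f)^q.\tag{A.5}$$

This is clear if $f=0$, so suppose $f>0$. The variable $X=\psi\cdot Z^t/b$ is a sum of independent Poisson variables with weights in $[0,1]$. Its mean is $\mu=8\Lambda\,\psi\cdot x^t/t$, and its variance is at most $\mu$.

The Chernoff bound gives $\Pr(X\ge\Lambda)\le(e\mu/\Lambda)^\Lambda\le(22f/t)^{q+1}$. Use this bound for $t>22f$, and the bound one for $t\le22f$. Summing the two geometric series proves the upper estimate in (A.5).

For the lower estimate, note that $f\le b|x|$, so some admissible $t$ lies in $(f/2,f]$. For this $t$, we have $\psi\cdot x^t\ge f-t/2\ge t/2$, and hence $\mu\ge4\Lambda$. Chebyshev's inequality gives $\Pr(X<\Lambda)\le16/(9\mu)<1/2$. This proves (A.5).

*Step 3: the error term.* Substitute $z=Z^t$ in (A.4), take expectations, multiply by $t^q$, and sum over $t$. The mean and the sample mean of $\Phi$ are then each at most twice the other, plus

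$$\frac{2\ell}M\sum_tt^q\,\mathbb E|Z^t|=\frac{16\Lambda\ell b}M\sum_ix_i\sum_{t\le\min\{b|x|,\,2\rho x_i\}}t^{q-1}\le C\xi.$$

The inner sum is a convergent geometric series because $q>1$. Applying (A.5) completes the proof. □

We now use the notation of Section A.2 and put $\beta=n^{1/L}\ge2$. Define

$$H(\gamma)=D(\gamma)^q+(\gamma\cdot u^\circ)^q\le2h(\gamma)^q.$$

This is the $q$th power of (3) for an instance with $n$ private sites and one site $u^\circ$, which has $2n$ nonzero volumes.

**Minor layers.** For each $b=n^{-1/2}\beta^{-a}>K/n$, with $a=0,1,\dots$, form the layer of volumes with $b/\beta<\phi_i^j\le b$. The remaining minor volumes have $\phi_i^j\le K/n$. By (A.3), their support function is at most $K\gamma\cdot u^\circ$.

For each layer, let $\psi$ be the restriction of $\phi^j$ to that layer, with $j$ drawn from $\nu$. Apply Lemma 1 with $x=y$, $\rho=1$, and $M=\lceil\ell(nb/K)^q\rceil$. Then

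$$\xi\le K^q(|y|/n)^q\le K^qH.$$

Each sampled vector has fewer than $\beta/b$ nonzero entries. Since $nb>K$, the sample has at most $2\beta\ell n^qb^{q-1}K^{-q}$ nonzero entries in total. These bounds decrease geometrically in $a$, so they sum to at most $C\beta\ell n^{(q+1)/2}K^{-q}$.

**Major layers.** Let $w_j$ be the sum of $(v_i^j/\bar u_i)^q$ over the major volumes of site $j$. Then $W=\sum_jw_j\le n$. If $W=0$, there are no major layers.

Otherwise, rank the major volumes within each site by decreasing $v_i^j/\bar u_i$. For each integer $a\ge0$ with $\beta^a<\sqrt n$, form the layer of ranks in $[\beta^a,\beta^{a+1})$. Put $m=\min\{\beta^{a+1},\sqrt n\}$. In this layer, each site has at most $m$ entries, all of rank at least $m/\beta$.

Draw site $j$ with probability $w_j/W$. Set $\psi_i=(W/w_j)^\theta v_i^j/\bar u_i$ on the layer and $\psi_i=0$ elsewhere. Under this scaling, the $q$th powers of all major entries of a site sum to $W\le n$. The bound on the ranks and Hölder's inequality therefore allow the choices

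$$b=(\beta n/m)^\theta,\qquad\rho=m^{1-\theta}n^\theta,\qquad\text{for which}\quad b\rho^{q-1}=\beta^\theta nm^{q-2}.$$

Apply Lemma 1 with $x_i=\gamma_i\bar u_i$ and $M=\lceil\beta\ell nm^{q-2}K^{-q}\rceil$. Then $\xi\le K^qD^q\le K^qH$.

The sample has at most $m+\beta\ell nm^{q-1}K^{-q}$ nonzero entries. The values of $m$ grow geometrically, except possibly the last, and are at most $\sqrt n$. The total over the major layers is thus at most $C(\sqrt n+\beta\ell n^{(q+1)/2}K^{-q})$.

**Combining the layers.** There are at most $2L$ layers in all; index them by $\tau$. In each application of Lemma 1, $A_\tau$ is the $q$th power of the support function of the layer. Since $x$ is a coordinatewise rescaling of $\gamma$, the quantity $\hat A_\tau$ has the same form, with $M$ sites. Hence

$$\tilde h^q=LK^qH+\sum_\tau\hat A_\tau$$

defines a $\theta$-instance with the stated number of nonzero volumes.

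Superadditivity gives $\sum_\tau A_\tau\le h^q$. By Lemma 1, it follows that $\tilde h^q\le C_1LK^qh^q$ for some $C_1$ depending only on $\theta$. In the other direction, the triangle and Hölder inequalities, followed by Lemma 1, give

$$h^q\le(2L+1)^{q-1}\Big(K^qH+\sum_\tau A_\tau\Big)\le CL^{q-1}\tilde h^q.$$

Divide all volumes of the new instance by $(C_1LK^q)^\theta$. The resulting instance $\hat U$ satisfies $h_{\hat U}\le h\le CLK\,h_{\hat U}$. □

### A.4. Proof of Corollary 1

Apply Theorem 1 with $\delta=1/2$. Both instances receive the same estimate, so every summary has accuracy at least $\theta\kappa(n,s)/3000$. Accuracy is also at least one. This proves the lower bound in part 1. It proves the lower bound in part 2 as well, because $(1+\theta)/(2\theta)>1$.

For the upper bounds, we encode the instance $\hat U$ constructed above. Its number $Z$ of nonzero volumes is polynomial in $n$, and every volume for player $i$ is at most $\bar u_i$. The term $H$ ensures that $h_{\hat U}(\gamma)\ge c_1\max_i\gamma_i\bar u_i$, where $c_1=C_1^{-\theta}$.

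Delete the volumes below $c_1\bar u_i/(2Z)$. This reduces $h_{\hat U}$ by at most half. Round each remaining volume down to $\bar u_i$ times a power of two, which loses at most another factor of two. Each volume and its position now take $O(\log n)$ bits.

Also record a number $\hat S\in[\mathrm{SYSTEM}(U),2\,\mathrm{SYSTEM}(U)]$ of the form $2^a\max_i\bar u_i$, which takes $O(\log n)$ bits. The estimate $E=\mathrm{FAIR}(\hat U,\omega)/\hat S$, computed from the rounded instance, has accuracy $CLK$. The summary has at most

$$C\big(n\ln n+K^{-q}n^{(q+1)/2+1/L}\ln^2n\big)\text{ bits}.$$

For part 1, take $L=\lfloor\log_2n\rfloor$ and $K=\max\{1,C_2\,\kappa(n,s)\ln^{2\theta}n\}$ with $C_2$ sufficiently large. The summary then fits in $s$ bits, because $n^{1/L}\le4$ and $\kappa(n,s)^q=n^{(q+1)/2}/(n+s)$. For part 2, take $K=1$ and $L=\lceil2/\eta\rceil$. □

### A.5. Proof of Proposition 1

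Let $m=n/2$. By Hoeffding's inequality, a random $(m/2)$-subset of $\{1,\dots,m\}$ meets a fixed one in more than $3m/8$ elements with probability at most $e^{-m/16}$. Greedy selection therefore gives a family of at least $e^{m/16}$ such subsets whose pairwise intersections have size at most $3m/8$.

Each sequence $P_1,\dots,P_m$ from this family defines an instance with $m$ sites. For $i\le m$, player $i$ has volume one at site $i$, and player $m+i$ has volume one at the sites in $P_i$. All other volumes are zero.

There are at least $e^{m^2/16}$ such instances. They share the same $\bar u$, and their values of $\mathrm{SYSTEM}$ lie in $[1,n^2]$. Divide this interval into $O(\varepsilon^{-1}\log n)$ intervals with endpoint ratio at most $1+\varepsilon$. If $s\le m^2/16$ and $n$ is large, two distinct instances $U,U'$ share both a summary and an interval.

Accuracy $1+\varepsilon$ would give $\mathrm{FAIR}(U,\omega)\le(1+\varepsilon)^2\,\mathrm{FAIR}(U',\omega)$ for all $\omega$. For $\sigma=1$, the value $\mathrm{FAIR}(U,\omega)$ is the largest $t$ with $t\omega\in U$. It would follow that $U\subseteq(1+\varepsilon)^2U'$.

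Choose $i$ with $P_i\ne P_i'$, and let $\gamma$ be the indicator vector of $P_i\cup\{m+i\}$. By (3),

$$h_U(\gamma)^q=m+(2^q-2)\frac m2,\qquad h_{U'}(\gamma)^q\le m+(2^q-2)\frac{3m}8.$$

Since $q>1$, this contradicts the inclusion when $\varepsilon$ is sufficiently small in terms of $\theta$. □

## References

Badanidiyuru A, Dobzinski S, Fu H, Kleinberg R, Nisan N, Roughgarden T (2012) Sketching valuation functions. *Proc. 23rd ACM-SIAM Sympos. Discrete Algorithms*, 1025–1035.

Bertsimas D, Farias VF, Trichakis N (2011) The price of fairness. *Oper. Res.* 59(1):17–31.

Bertsimas D, Farias VF, Trichakis N (2012) On the efficiency-fairness trade-off. *Management Sci.* 58(12):2234–2250.

Bourgain J, Lindenstrauss J, Milman V (1989) Approximation of zonoids by zonotopes. *Acta Math.* 162:73–141.

Breugem T, Van Wassenhove LN (2022) The price of imposing vertical equity through asymmetric outcome constraints. *Management Sci.* 68(11):7977–7993.

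Cao Y, Ding Y, Granot D (2023) Tight bounds for the price of fairness. Preprint, arXiv:2311.18339.

Celine KF, Koh JJK, Suksompong W, Voudouris AA (2026) The price of fairness for cake cutting with entitlements. Preprint, arXiv:2612.44728.

Cohavi K, Dobzinski S (2017) Faster and simpler sketches of valuation functions. *ACM Trans. Algorithms* 13(3).

Cohen MB, Peng R (2015) $\ell_p$ row sampling by Lewis weights. *Proc. 47th ACM Sympos. Theory Comput.*, 183–192.

Goemans MX, Harvey NJA, Iwata S, Mirrokni V (2009) Approximating submodular functions everywhere. *Proc. 20th ACM-SIAM Sympos. Discrete Algorithms*, 535–544.

Li Y, Wang R, Woodruff DP (2021) Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.* 50(4):1287–1335.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981* (École Polytechnique, Palaiseau).

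Schapire RE, Freund Y, Bartlett P, Lee WS (1998) Boosting the margin: A new explanation for the effectiveness of voting methods. *Ann. Statist.* 26(5):1651–1686.

Woodruff DP, Yasuda T (2022) High-dimensional geometric streaming in polynomial space. *Proc. 63rd IEEE Sympos. Foundations Comput. Sci.*
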